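## RESTRICTIVE METRIC REGULARITY IN BANACH SPACES WITHOUT COMPLEMENTED SUBSPACES

Claude

*Autonomous unpublished manuscript*

Let $f:X\to Y$ be a mapping between Banach spaces that is strictly differentiable at $\bar x$, and let $L$ be the range of $\nabla f(\bar x)$. We prove that $f$ is metrically regular onto its image around $\bar x$ if and only if $L$ is closed and the normalized chords of the image near $f(\bar x)$ lie within a fixed distance less than one from $L$. We also compute the exact regularity bound. This removes the complementation assumption from a theorem of Mordukhovich and Wang, and the proof confirms their conjecture on approximate solutions. For the local property, which involves only the image of a neighborhood of $\bar x$, it suffices to test infinitesimal chords at a dense set of points. If $f$ is analytic near $\bar x$, the local property is equivalent to a tangent cone condition at the single point $f(\bar x)$, whatever the codimension of $L$. For $C^\infty$ mappings with a given noninjective derivative of closed range, that condition is sufficient exactly when $L$ has finite codimension, and its dual counterpart is sufficient exactly when $Y/L$ has the Schur property.

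2020 Mathematics Subject Classification: 49J53, 47J07, 58C15, 46B20.

**1. Introduction and preliminaries.** The subject of this paper is the solvability, with linear error estimates, of equations $f(x)=y$ near a point where the derivative of $f$ is not onto. Such estimates belong to the theory of metric regularity, whose methods and role in variational analysis are surveyed by Ioffe [10].

Let $f:X\to Y$ be strictly differentiable at $\bar x$, and put $\bar y:=f(\bar x)$, $A:=\nabla f(\bar x)$, and $L:=A(X)$. By the theorem of Lyusternik [12] and Graves [9] and its converse, the inequality

$$\operatorname{dist}(x;f^{-1}(y))\le\mu\|f(x)-y\| \tag{1.1}$$

holds for some $\mu>0$ and all $(x,y)$ near $(\bar x,\bar y)$ exactly when $L=Y$. Mordukhovich and Wang [14] proposed to require (1.1) only for $y\in f(X)$. They called this property *restrictive metric regularity* (RMR) and built on it a calculus of normal cones, coderivatives, and subdifferentials.

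Their extension of the Lyusternik-Graves theorem concerns the chords $y'-y$ of the set $E=f(X)$. Define the *inclination* of $w\in Y$ by $\iota(w):=\operatorname{dist}(w;L)/\|w\|$, with $\iota(0):=0$, and put

$$\vartheta(E):=\limsup_{\substack{y,y'\to\bar y\\ y,y'\in E}}\iota(y'-y)\in[0,1], \tag{1.2}$$

$$T(E):=\Big\{\lim_{k\to\infty}\frac{y_k'-y_k}{t_k}\ \Big|\ y_k,y_k'\in E,\ y_k\to\bar y,\ t_k\downarrow0\Big\}. \tag{1.3}$$

Consider the conditions

- (C) $L$ is closed and $\vartheta(E)=0$;
- (T) $T(E)=L$.

According to [14, Theorem 2.10], RMR implies (C), and (C) implies (T). Conversely, (C) implies RMR if $L$ is *complemented*, and (T) implies RMR if $L$ has *finite codimension*. The complement enters through an approximate solvability result [14, Theorem 2.4], and the authors conjectured that this hypothesis can be relaxed as far as the two estimates of that result are concerned.

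The closest later work known to us is the implicit function theorem of An and Neeb [1], which needs no complements. It states that if $f$ and $g$ are $C^1$, $g\circ f=0$, and $\nabla g(\bar y)$ has closed range and kernel $L$, then $f$ covers a neighborhood of $\bar y$ in $g^{-1}(0)$. It presupposes an equation for the image, although its iteration can be adapted to sets whose chords have small inclination. The rank theorems of Blot [3] and Ma [13] linearize $f$ by diffeomorphisms, but they require both the kernel and the range of $A$ to be complemented.

**Section 2** proves the conjecture of [14] with the optimal perturbation radius. Its main result, Theorem 2.6, shows in arbitrary Banach spaces that RMR is equivalent to (C), that $\vartheta(E)=0$ may be weakened to $\vartheta(E)<1$, and that $f$ and $A$ then have the same exact regularity bound.

In **Section 3** we turn to local RMR, where $f(X)$ is replaced by the image of a neighborhood of $\bar x$. Here the uniform two-point condition (1.2) can be replaced by a one-point condition on a dense set, or by an infinitesimal condition on $\ker A$. As one consequence, a $C^1$ mapping whose derivatives have closed ranges is locally RMR on a dense open set.

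**Section 4** examines condition (T). For analytic mappings it characterizes local RMR with no assumption on codimension or complements. For $C^\infty$ mappings with a noninjective derivative of closed range, we determine exactly when (T), and a dual form of it, are sufficient.

All spaces are real Banach spaces, $\mathcal B(X,Y)$ is the space of bounded linear operators, and $\mathbb B_\delta$ is the closed ball of radius $\delta$ centered at $\bar x$. For $B\in\mathcal B(X,Y)$ let

$$\kappa(B):=\inf\{\mu>0\mid \operatorname{dist}(h;\ker B)\le\mu\|Bh\|\ \ \forall h\in X\}. \tag{1.4}$$

This is the reciprocal of Kato's reduced minimum modulus [11], and it is finite if and only if $B(X)$ is closed. Throughout, $A\in\mathcal B(X,Y)$, $L:=A(X)$, and $\kappa:=\kappa(A)$. We write $\ell_{f,A}(\delta)$ for the Lipschitz constant of $f-A$ on $\mathbb B_\delta$, and $\ell_{f,A}$ for its limit as $\delta\downarrow0$. Whenever $f$ is assumed strictly differentiable at $\bar x$, the operator $A$ is its derivative, so that $\ell_{f,A}=0$.

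We use Ekeland's principle [8] in the following form. If $\varphi\ge0$ is continuous on a closed set $S\subset X$, $x\in S$, and $\lambda>0$, then there is $z\in S$ such that

$$\varphi(z)+\lambda\|z-x\|\le\varphi(x),\qquad \varphi(z)\le\varphi(z')+\lambda\|z'-z\|\quad\forall z'\in S. \tag{1.5}$$

**2. Characterization of restrictive metric regularity.** It is convenient to let the set of right-hand sides vary.

**DEFINITION 2.1.** A *target set* is a set $E\subset Y$ containing the image under $f$ of some neighborhood of $\bar x$. The mapping $f$ is *regular onto $E$* around $\bar x$ if there are $\mu>0$ and neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that (1.1) holds for all $x\in U$ and $y\in E\cap V$. The infimum of such $\mu$ is denoted by $\operatorname{reg}_Ef(\bar x)$. We call $f$ *RMR* around $\bar x$ if it is regular onto $f(X)$, and *locally RMR* if it is regular onto $f(W)$ for some neighborhood $W$ of $\bar x$.

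Both versions appear in [14]. Taking $x=\bar x$ in (1.1), one sees that $f$ is RMR if and only if it is locally RMR and maps every neighborhood of $\bar x$ onto a relative neighborhood of $\bar y$ in $f(X)$.

We begin with approximate solutions. The idea that an almost minimal residual is almost orthogonal to the range of the derivative comes from the normal solvability theory of Pokhozhaev [17] and Browder [4]. The use of Ekeland's principle for regularity estimates follows Ioffe [10].

**THEOREM 2.2.** *Let $A$ have closed range, let $f:X\to Y$, and let $\delta,\mu>0$ be such that $\ell:=\ell_{f,A}(\delta)<\infty$ and $q:=\kappa(\ell+1/\mu)<1$. Then for all $x\in X$ and $y\in Y$ with $\|x-\bar x\|+\mu\|f(x)-y\|<\delta$, there is $x_y\in\mathbb B_\delta$ satisfying*

$$\|y-f(x_y)\|\le\frac{1+q}{1-q}\operatorname{dist}(y-f(x_y);L),\qquad\|x-x_y\|\le\mu\|f(x)-y\|. \tag{2.1}$$

**PROOF.** Apply (1.5) to $\varphi:=\|y-f(\cdot)\|$ on $\mathbb B_\delta$ with $\lambda=1/\mu$. The resulting point $z$ satisfies $\|z-x\|\le\mu\|f(x)-y\|$, so it is interior to $\mathbb B_\delta$. Put $r:=y-f(z)$. For $h\in X$ and small $t>0$,

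$$\begin{aligned}\|r\|&\le\|y-f(z+th)\|+t\|h\|/\mu\\&\le\|r-tAh\|+t(\ell+1/\mu)\|h\|\\&\le(1-t)\|r\|+t\|r-Ah\|+t(\ell+1/\mu)\|h\|.\end{aligned}$$

Hence $\|r\|\le\|r-Ah\|+(\ell+1/\mu)\|h\|$. Given $w\in L$, take the infimum over $h\in A^{-1}(w)$ to get

$$\|r\|\le\|r-w\|+q\|w\|\le(1+q)\|r-w\|+q\|r\|.$$

Taking the infimum over $w\in L$ gives (2.1) with $x_y:=z$. $\square$

The first corollary settles the conjecture of [14]. Its sharpness assertion uses a rank-one perturbation, as in the radius theorem of [7].

**COROLLARY 2.3.** *If $\gamma>0$ and $\gamma\kappa<1$, then there is $\mu>0$ with the following property. Whenever $\ell_{f,A}(\delta)<\gamma$ for some $\delta>0$, every pair $(x,y)$ near $(\bar x,\bar y)$ admits $x_y\in X$ with*

$$\|y-f(x_y)\|\le\mu\operatorname{dist}(y-f(x_y);L),\qquad\|x-x_y\|\le\mu\|f(x)-y\|. \tag{2.2}$$

*If $\gamma\kappa>1$, in particular if $L$ is not closed, then no such $\mu$ exists.*

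**PROOF.** If $\gamma\kappa<1$, choose $\mu_0>0$ with $q_0:=\kappa(\gamma+1/\mu_0)<1$. By Theorem 2.2 and the continuity of $f$ at $\bar x$, the number $\mu:=\max\{\mu_0,(1+q_0)/(1-q_0)\}$ has the required property.

If $\gamma\kappa>1$, there is $h$ with $\operatorname{dist}(h;\ker A)=1$ and $\|Ah\|<\gamma$. Take $x^*\in(\ker A)^\perp$ with $\|x^*\|=\langle x^*,h\rangle=1$, and put $f(x):=Ax-\langle x^*,x\rangle Ah$. Then $\ell_{f,A}(\delta)<\gamma$, and $f(X)=A(\ker x^*)$ is a subspace of $L$ that does not contain $Ah$. For $y=\bar y+tAh$ with $t\ne0$, every residual $y-f(x)$ belongs to $L\setminus\{0\}$. Thus the first estimate in (2.2) fails. $\square$

The next sufficient condition requires no differentiability. For $\vartheta=0$ its bound is the classical one from the surjective case [6].

**COROLLARY 2.4.** *Let $A$ have closed range, let $E$ be a target set, and suppose that $\ell:=\ell_{f,A}<\infty$ and $\vartheta:=\vartheta(E)$ satisfy $(1+\vartheta)(1+\kappa\ell)<2$. Then $f$ is regular onto $E$ around $\bar x$, and*

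$$\operatorname{reg}_Ef(\bar x)\le\frac{(1+\vartheta)\kappa}{2-(1+\vartheta)(1+\kappa\ell)}. \tag{2.3}$$

**PROOF.** Let $\mu$ exceed the right-hand side of (2.3). This means that $\kappa(\ell+1/\mu)<(1-\vartheta)/(1+\vartheta)$. Hence there are $\vartheta'>\vartheta$ and $\delta>0$ such that $q:=\kappa(\ell_{f,A}(\delta)+1/\mu)$ satisfies $\vartheta'<(1-q)/(1+q)$.

Choose a neighborhood $V$ of $\bar y$ such that all chords of $E\cap V$ have inclination at most $\vartheta'$, and decrease $\delta$ so that $f(\mathbb B_\delta)\subset E\cap V$. For $x$ near $\bar x$ and $y\in E\cap V$ near $\bar y$, Theorem 2.2 provides $x_y$. Its residual $r:=y-f(x_y)$ is a chord of $E\cap V$, so (2.1) gives $\|r\|\le\frac{1+q}{1-q}\vartheta'\|r\|$. Therefore $r=0$, and (1.1) follows. $\square$

For the converse we need a standard step from the proof of the open mapping theorem.

**LEMMA 2.5.** *Let $B\in\mathcal B(X,Y)$ and $\mu>0$. Suppose that for all $h\in X$ and $\varepsilon>0$ there is $h'$ with $\|h-h'\|\le\mu\|Bh\|+\varepsilon$ and $\|Bh'\|\le\varepsilon$. Then $\kappa(B)\le\mu$.*

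**PROOF.** Put $h_0:=h$, and obtain $h_{k+1}$ from $h_k$ by using the hypothesis with $2^{-k}\varepsilon$. Then $\|h_{k+1}-h_k\|\le(2\mu+1)2^{-k}\varepsilon$ for $k\ge1$. The sequence converges to a point of $\ker A$ whose distance from $h$ is at most $\mu\|Bh\|+(2\mu+2)\varepsilon$. $\square$

**THEOREM 2.6.** *Let $f:X\to Y$ be strictly differentiable at $\bar x$, and let $E$ be a target set, for instance $E=f(X)$. The following are equivalent:*

- (a) *$f$ is regular onto $E$ around $\bar x$;*
- (b) *$L$ is closed and $\vartheta(E)=0$;*
- (c) *$L$ is closed and $\vartheta(E)<1$.*

*In this case $\operatorname{reg}_Ef(\bar x)=\kappa(\nabla f(\bar x))$. In particular, if $L$ is closed, then $\vartheta(E)$ equals $0$ or $1$.*

**PROOF.** Clearly (b) implies (c), and (c) implies (a) by Corollary 2.4 with $\ell=0$. Under (b), the same corollary gives $\operatorname{reg}_Ef(\bar x)\le\kappa$.

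Assume (a), and fix $\mu>\operatorname{reg}_Ef(\bar x)$. For $y,y'\in E$ near $\bar y$, choose first $x\in f^{-1}(y)$ and then $x'\in f^{-1}(y')$ with

$$\|x-\bar x\|\le\mu\|y-\bar y\|,\qquad\|x'-x\|\le\mu\|y'-y\|.$$

Both points tend to $\bar x$ as $y,y'\to\bar y$. Strict differentiability yields

$$\operatorname{dist}(y'-y;L)\le\|f(x')-f(x)-A(x'-x)\|=o(\|y'-y\|),$$

so $\vartheta(E)=0$.

Next let $h\in X$. For small $t>0$ there is $h_t$ with $f(\bar x+th_t)=\bar y$ and

$$\|h-h_t\|\le\mu t^{-1}\|f(\bar x+th)-\bar y\|=\mu\|Ah\|+o(1).$$

The vectors $h_t$ are bounded, and hence $Ah_t\to0$ by differentiability. Lemma 2.5 gives $\kappa\le\mu$. Thus $L$ is closed and $\kappa\le\operatorname{reg}_Ef(\bar x)$. $\square$

**REMARK 2.7.** For $E=Y$, Theorem 2.6 and Riesz's lemma give the Lyusternik-Graves theorem with its converse. For $E=g^{-1}(0)$, under the hypotheses of An and Neeb recalled above, the chords $w$ of $E$ near $\bar y$ satisfy $\operatorname{dist}(w;L)\le\kappa(\nabla g(\bar y))\|\nabla g(\bar y)w\|=o(\|w\|)$. Their theorem is therefore a special case as well.

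We do not know whether the constant $2$ in Corollary 2.4 is optimal. Some joint restriction on $\vartheta$ and $\kappa\ell$ is, however, necessary. The norm below is of a type familiar from the study of openings between subspaces; see [16].

**EXAMPLE 2.8.** *There are $f$ and $A$ with $\kappa=1$, $\ell_{f,A}\le5/6$, and $\vartheta(f(X))\le5/6$ such that $f$ is not locally RMR around $\bar x=0$.*

**PROOF.** Let $H$ be a Hilbert space with orthonormal basis $e_1,e_2,\dots$, and let $Je_k:=e_{k+1}$. Give $Y:=H\times H$ the equivalent norm

$$\|(p,m)\|:=\inf_{m_1+m_2=m}\Big(\|p+m_1+\tfrac16Jm_2\|+\tfrac56\|m_1\|+\tfrac13\|m_2\|\Big).$$

Since $\|m_1-\frac16Jm_1\|\le\frac76\|m_1\|$, we have $\|(p,0)\|=\|p\|$. Since $\|m_1+\frac16Jm_2\|\ge\frac25(\frac16\|m_2\|-\|m_1\|)$, we have $\|(0,m)\|\ge\frac25\|m\|$. Choosing $m_2=0$ and $m_1=0$, respectively, we obtain

$$\|(p,-p)\|\le\tfrac56\|(p,0)\|,\qquad\|(\tfrac16Jm,-m)\|\le\tfrac13\|m\|\le\tfrac56\|(0,m)\|. \tag{2.4}$$

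Let $L:=\{0\}\times H$, and let $X:=L\times\mathbb R$ carry the sum norm. Put $A((0,m),s):=(0,m)$ and $f((0,m),s):=(\frac16Jm+s^2e_1,0)$. Then $\kappa=1$, and (2.4) gives the bounds on $\vartheta(f(X))$ and $\ell_{f,A}$. Finally, $f^{-1}(0)=\{0\}$ and $\|f(0,s)\|=s^2$, so (1.1) fails for $y=0$. $\square$

**3. Infinitesimal criteria.** Condition (1.2) controls all chords near $\bar y$ at once. We now derive such control from assumptions that hold at each point only on an unspecified small scale. The method is to move along an approximate level set toward a given point. Nearest points of feasible sets play a similar role in proofs of error bounds for finitely many constraints; compare [2].

**LEMMA 3.1.** *Let $A$ have closed range and $\ell:=\ell_{f,A}(\delta)<\infty$. Let $\theta\ge0$ and $\beta:=(1+\theta)\kappa\ell$ satisfy $\theta+\beta<1$, and let $S\subset\mathbb B_\delta$ be closed. Suppose that for all $z\in S\cap\operatorname{int}\mathbb B_\delta$, $v\in\ker A$, and $\varepsilon>0$ there are $t\in(0,1]$ and $h\in X$ with*

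$$\|h-v\|\le\theta\|v\|,\qquad z+th\in S,\qquad\|f(z+th)-f(z)\|\le\varepsilon t. \tag{3.1}$$

*Then for all $x\in\mathbb B_{\delta/4}$ and $u\in S\cap\mathbb B_{\delta/4}$,*

$$\operatorname{dist}(f(x)-f(u);L)\le\frac{\beta}{1-\theta-\beta}\|f(x)-f(u)\|. \tag{3.2}$$

**PROOF.** Take $\lambda>0$ so small that $c_\lambda:=(1-\lambda)/(1+\lambda)>\theta+\beta$. Apply (1.5) on $S$, with starting point $u$, to

$$\varphi(z):=\|x-z\|+\lambda^{-1}\|f(z)-f(u)\|.$$

The resulting point $z=z_\lambda$ satisfies $\varphi(z)\le\|x-u\|\le\delta/2$. Hence $z\in\mathbb B_{3\delta/4}$ and $\|f(z)-f(u)\|\le\lambda\delta$.

Put $d:=\|x-z\|$. Given $v\in\ker A$ and $\varepsilon>0$, choose $t,h$ as in (3.1), and put $e:=\|x-z-h\|$. We have $\|x-z-th\|\le(1-t)d+te$ and $\|h\|\le d+e$. The second inequality in (1.5), with $z'=z+th$, therefore gives

$$(1-\lambda)d\le(1+\lambda)e+\varepsilon/\lambda.$$

Moreover,

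$$e\le\|x-z-v\|+\theta\|v\|\le(1+\theta)\|x-z-v\|+\theta d.$$

Combine these estimates, let $\varepsilon\downarrow0$, and take the infimum over $v\in\ker A$. This yields

$$c_\lambda d\le(1+\theta)\kappa\|A(x-z)\|+\theta d\le(1+\theta)\kappa\|f(x)-f(z)\|+(\theta+\beta)d.$$

Consequently,

$$\operatorname{dist}(f(x)-f(z);L)\le\ell d\le\frac{\beta}{c_\lambda-\theta-\beta}\|f(x)-f(z)\|.$$

As $\lambda\downarrow0$, we have $f(z_\lambda)\to f(u)$, and (3.2) follows. $\square$

**THEOREM 3.2.** *Let $f:X\to Y$ be strictly differentiable at $\bar x$. The following are equivalent:*

- (a) *$f$ is locally RMR around $\bar x$;*
- (b) *$L$ is closed, and there are $\alpha\in[0,1)$, a neighborhood $U$ of $\bar x$, and a dense subset $G$ of $U$ such that*
$$\limsup_{y\to f(u),\ y\in f(U)}\iota(y-f(u))\le\alpha\qquad\forall u\in G; \tag{3.3}$$
- (c) *$L$ is closed, and there are $\theta\in[0,1)$ and a neighborhood $U$ of $\bar x$ such that*
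$$\liminf_{t\downarrow0}\ \inf_{\|h-v\|\le\theta\|v\|}\frac{\|f(z+th)-f(z)\|}{t}=0\qquad\forall z\in U,\ v\in\ker A. \tag{3.4}$$

**PROOF.** Write $\ell:=\ell_{f,A}(\delta)$, which tends to $0$ with $\delta$.

Assume (a). By Theorem 2.6, $L$ is closed, and for a small neighborhood $U$ all chords of $f(U)$ have inclination at most $1/2$. This gives (b). Next, if $z\in\operatorname{int}\mathbb B_\delta$, $v\in\ker A$, and $t>0$ is small, then

$$\|f(z+tv)-f(z)\|\le\ell t\|v\|. \tag{3.5}$$

Fix $\mu$ above the regularity bound. For small $\delta$, (1.1) and (3.5) provide $h$ with $f(z+th)=f(z)$ and $\|h-v\|\le\mu\ell\|v\|\le\|v\|/2$. This gives (c).

Assume (c). For small $\delta$, Lemma 3.1 applies with $S=\mathbb B_\delta$, and the constant in (3.2) is at most $1/2$. By Theorem 2.6, $f$ is regular onto $f(\mathbb B_{\delta/4})$, which is (a).

Finally assume (b). Fix $\mu>0$ with $\kappa/\mu<(1-\alpha)/(1+\alpha)$, and put

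$$q:=\kappa(\ell+1/\mu),\qquad\theta:=\mu\ell,\qquad\beta:=(1+\theta)\kappa\ell.$$

Choose $\delta$ so small that $\mathbb B_\delta\subset U$, $\alpha<(1-q)/(1+q)$, and $\theta+3\beta<1$. For $u\in G\cap\mathbb B_{\delta/4}$ let $S:=f^{-1}(f(u))\cap\mathbb B_\delta$. We check that this closed set satisfies (3.1).

Let $z\in S\cap\operatorname{int}\mathbb B_\delta$ and $v\in\ker A$. For small $t>0$, apply Theorem 2.2 with $x=z+tv$ and $y=f(u)$. By (3.5), it gives $x_t\in\mathbb B_\delta$ with $\|x_t-z-tv\|\le\theta t\|v\|$ such that

$$f(x_t)=f(u)\quad\text{or}\quad\iota(f(x_t)-f(u))\ge\frac{1-q}{1+q}>\alpha.$$

Since $f(x_t)\to f(u)$ as $t\downarrow0$, condition (3.3) excludes the second alternative for small $t$. Thus (3.1) holds with $h:=(x_t-z)/t$.

Lemma 3.1 now gives $\operatorname{dist}(f(x)-f(u);L)\le\frac12\|f(x)-f(u)\|$ for $x\in\mathbb B_{\delta/4}$ and $u\in G\cap\mathbb B_{\delta/4}$. By continuity this extends to all $u\in\mathbb B_{\delta/4}$, and Theorem 2.6 yields (a). $\square$

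The restrictions $\alpha<1$ and $\theta<1$ cannot be relaxed, because (3.3) and (3.4) hold for every mapping when these constants equal $1$. Nor is (3.3) at $\bar x$ alone sufficient, as $f(s,t)=(s,s^2t)$ shows at the origin of $\mathbb R^2$.

When derivatives exist near $\bar x$, the criterion takes a form that in finite dimensions means constancy of the rank. The linear estimates in the next two proofs are familiar from perturbation theory [11], [15, Section 10].

**COROLLARY 3.3.** *Let $f$ be strictly differentiable at $\bar x$ and Gâteaux differentiable near $\bar x$. Then $f$ is locally RMR around $\bar x$ if and only if $\kappa(\nabla f(z))$ is bounded on a neighborhood of $\bar x$.*

**PROOF.** For $z\in\operatorname{int}\mathbb B_\delta$, the operator $B:=\nabla f(z)$ satisfies $\|B-A\|\le\ell_{f,A}(\delta)$.

Let $f$ be locally RMR. For small $\delta$, the chords of $f(\mathbb B_\delta)$ have inclination at most $1/2$. The same then holds for the vectors of $B(X)$, which are limits of difference quotients. We may also assume that $\kappa\|B-A\|\le1/6$. Corollary 2.4, applied to the mapping $B$ at the origin with $E=B(X)$, gives $\kappa(B)\le6\kappa$ by homogeneity.

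Conversely, let $\kappa(\nabla f(z))$ be bounded near $\bar x$. Then $L$ is closed. For $z$ near $\bar x$ and $v\in\ker A$,

$$\operatorname{dist}(v;\ker B)\le\kappa(B)\|B-A\|\|v\|\le\|v\|/3.$$

Every $h\in\ker B$ satisfies $f(z+th)-f(z)=o(t)$, so (3.4) holds with $\theta=1/2$. $\square$

Closedness of the range is necessary for RMR [14, Theorem 2.2]. For $C^1$ mappings it is also generically sufficient for the local property.

**COROLLARY 3.4.** *Let $f$ be $C^1$ on an open set $\Omega\subset X$. The points of $\Omega$ where $\nabla f$ has closed range but $f$ is not locally RMR form a meager set. If $\nabla f(x)$ has closed range for all $x\in\Omega$, then $f$ is locally RMR around every point of a dense open subset of $\Omega$.*

**PROOF.** Let $\Omega_n:=\{x\in\Omega\mid\kappa(\nabla f(x))\le n\}$. Suppose that $x_j\in\Omega_n$ and $x_j\to x\in\Omega$. Given $h$, choose $h_j\in\ker\nabla f(x_j)$ with $\|h-h_j\|\le n\|\nabla f(x_j)h\|+1/j$. The $h_j$ are bounded, so $\nabla f(x)h_j\to0$, and Lemma 2.5 gives $x\in\Omega_n$. Thus $\Omega_n$ is closed in $\Omega$.

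The derivative has closed range exactly on $\bigcup_n\Omega_n$. By Corollary 3.3, $f$ is locally RMR exactly on $\bigcup_n\operatorname{int}\Omega_n$. Each set $\Omega_n\setminus\operatorname{int}\Omega_n$ is nowhere dense, and Baire's theorem completes the proof. $\square$

**4. Pointbased criteria.** Along with (T), we consider its dual counterpart, in which chords are tested against one functional at a time:

- (N) for every $y^*\in L^\perp$, one has $\langle y^*,y'-y\rangle=o(\|y'-y\|)$ as $y,y'\to\bar y$ in $E$.

A Banach space has the *Schur property* if its weakly null sequences converge to zero in norm. Finite-dimensional spaces and $\ell^1$ are examples. Part (ii) of the next theorem is due to Mordukhovich and Wang for $E=f(X)$; we include a short proof based on Theorem 2.6.

**THEOREM 4.1.** *Let $f$ be strictly differentiable at $\bar x$, let $L$ be closed, and let $E$ be a target set. Regularity onto $E$ around $\bar x$ implies* (N), *and* (N) *implies* (T). *Conversely, $f$ is regular onto $E$ in each of the following cases:*

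- (i) (N) *holds and $Y/L$ has the Schur property;*
- (ii) (T) *holds and $\dim Y/L<\infty$.*

**PROOF.** Regularity gives $\vartheta(E)=0$, and hence (N). Under (N), every $y^*\in L^\perp$ vanishes on $T(E)$, so $T(E)\subset L$. The opposite inclusion follows from differentiability.

Suppose that $f$ is not regular onto $E$. By Theorem 2.6, there are normalized chords $w_k$ of $E$, with endpoints tending to $\bar y$, such that $\operatorname{dist}(w_k;L)\to1$. Under (N) their images in $Y/L$ are weakly null, which is impossible in case (i).

In case (ii), write $Y=L\oplus Y_1$ and choose the $w_k$ for the equivalent norm $\|l+y_1\|':=\|l\|+\|y_1\|$. This change of norm affects neither regularity nor $T(E)$. The $L$-components of the $w_k$ now tend to zero, so a subsequence converges to a nonzero vector of $Y_1$. That vector belongs to $T(E)$, contrary to (T). $\square$

For analytic mappings, no assumption on $Y/L$ is needed. We call $f$ *analytic near $\bar x$* if, on some ball about $\bar x$, it is the uniformly convergent sum of a series of continuous homogeneous polynomials in $x-\bar x$. Termwise differentiation then gives constants $M,R>0$ such that, for $\|u\|\le1$ and $|t|<1/R$,

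$$\nabla f(\bar x+tu)=\sum_{n\ge0}t^nB_n(u),\qquad\|B_n(u)\|\le MR^n, \tag{4.1}$$

where $B_n(u):=\frac1{n!}\nabla^{n+1}f(\bar x)(u,\dots,u,\cdot)$ and $B_0(u)=A$. A *chain* of length $n\ge1$ in the direction $u$ is a sequence $v_0,\dots,v_{n-1}\in X$ with

$$\sum_{j=0}^mB_{m-j}(u)v_j=0,\qquad m=0,\dots,n-1. \tag{4.2}$$

It can be prolonged by a vector $v_n$ exactly when

$$a_n:=\sum_{j=0}^{n-1}B_{n-j}(u)v_j\in L. \tag{4.3}$$

Constructing kernel vectors from such chains is a classical device for analytic families of operators; see [11] and [15, Section 11]. Theorem 3.2 allows us to pass from these kernels to the nonlinear mapping.

**THEOREM 4.2.** *Let $f:X\to Y$ be a mapping between arbitrary Banach spaces that is analytic near $\bar x$. The following are equivalent:*

- (a) *$f$ is locally RMR around $\bar x$;*
- (b) *$T(f(U))=L$ for some neighborhood $U$ of $\bar x$;*
- (c) *$L$ is closed, and every chain in every direction can be prolonged.*

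*In particular, $T(f(X))=L$ implies local RMR.*

**PROOF.** The implication (a)$\Rightarrow$(b) follows from Theorems 2.6 and 4.1.

Assume (b). The cone (1.3) is closed by a diagonal argument, so $L$ is closed. The cone $T(f(U))$ also contains every limit of vectors $\nabla f(x_k)h_k$ with $x_k\to\bar x$. Indeed, for large $k$, such a vector is within $1/k$ of a quotient $(f(x_k+s_kh_k)-f(x_k))/s_k$ with both arguments in $U$ and $s_k\downarrow0$.

Given a chain, put $p(t):=\sum_{j<n}t^jv_j$. By (4.1) and (4.2),

$$\nabla f(\bar x+tu)\big(t^{-n}p(t)\big)\to a_n\quad\text{as }t\downarrow0.$$

Hence $a_n\in T(f(U))=L$, which proves (c).

Assume (c), and fix $K>\kappa$. Let $\|u\|\le1$ and $v_0\in\ker A$. Prolong the chain $v_0$ indefinitely, choosing at each step $v_n$ with $Av_n=-a_n$ and $\|v_n\|\le K\|a_n\|$. By (4.1) and (4.3), the sums $\sigma_n:=\sum_{j\le n}R^{-j}\|v_j\|$ satisfy $\sigma_n\le(1+KM)\sigma_{n-1}$. Therefore

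$$\|v_n\|\le R_1^n\|v_0\|,\qquad R_1:=(1+KM)R.$$

For $0\le t\le1/(4R_1)$, the series $h:=\sum_nt^nv_n$ converges absolutely, and $\|h-v_0\|\le\|v_0\|/3$. Multiplying it by the series (4.1) and using (4.2), we get $\nabla f(\bar x+tu)h=0$.

The number $R_1$ depends on neither $u$ nor $v_0$. Thus (3.4) holds with $\theta=1/3$ on the ball of radius $1/(4R_1)$ about $\bar x$, and Theorem 3.2 gives (a). $\square$

Condition (c) involves only the derivatives of $f$ at $\bar x$, and it is automatic when $A$ is surjective. The last theorem shows that analyticity cannot be replaced by infinite differentiability. It also shows that both assumptions on $Y/L$ in Theorem 4.1 are exact for every noninjective $A$ with closed range. If $A$ is injective with closed range, local RMR always holds by Theorem 3.2(c).

**THEOREM 4.3.** *Let $A\in\mathcal B(X,Y)$ be noninjective, with closed range $L$ of infinite codimension. Then there is a $C^\infty$ mapping $f:X\to Y$ with $\nabla f(0)=A$ that satisfies* (T) *for $\bar x=0$ and $E=f(X)$, but is not locally RMR around $0$. If $Y/L$ lacks the Schur property, then $f$ can be chosen to satisfy* (N) *as well.*

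**PROOF.** Let $Q:Y\to Y/L$ be the quotient mapping. Every infinite-dimensional Banach space contains a normalized basic sequence, and every normalized weakly null sequence has a basic subsequence [5, Chapter V]. We can therefore choose $e_k\in Y$, $\|e_k\|\le2$, such that $(Qe_k)$ is a normalized basic sequence, weakly null if $Y/L$ lacks the Schur property. Let $M$ bound the norms of its coefficient functionals.

Take a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. Choose $v\in\ker A$ and $x^*\in X^*$ with $\langle x^*,v\rangle=1$. With $b_k:=2^{-k^2}$, put

$$g(s):=\sum_{k\ge1}b_k\psi(2^ks)e_k,\qquad f(x):=Ax+g(\langle x^*,x\rangle). \tag{4.4}$$

All the differentiated series converge uniformly, and $g=0$ on $(-\infty,0]$. Hence $f$ is $C^\infty$, $f(0)=0$, and $\nabla f(0)=A$.

For $s>0$ we have $Qg(s)\ne0$, so $f^{-1}(0)$ lies in the half-space $\langle x^*,x\rangle\le0$. It follows that $\operatorname{dist}(sv;f^{-1}(0))\ge s/\|x^*\|$, whereas $\|f(sv)\|=o(s)$. Thus $f$ is not locally RMR.

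Fix $n$. If $s\ge2^{1-n}$, then the $n$th coefficient of $Qg(s)$ equals $b_n$. Consequently, $\|f(x)\|<b_n/M$ forces $\langle x^*,x\rangle<2^{1-n}$. Let $y=f(x)$ and $y'=f(x')$ both have norm less than $b_n/M$, labeled so that $s':=\langle x^*,x'\rangle\ge s:=\langle x^*,x\rangle$. Then

$$Q(y'-y)=\sum_{k\ge n}c_kQe_k,\qquad c_k:=b_k\big(\psi(2^ks')-\psi(2^ks)\big)\in[0,b_k]. \tag{4.5}$$

For $w\in T(E)$, the vector $Qw$ therefore belongs to the closed span of $\{Qe_k\mid k\ge n\}$ for every $n$. Hence $Qw=0$. Since $L\subset T(E)$ by differentiability, (T) holds.

It remains to verify (N) when $(Qe_k)$ is weakly null. If all $c_k$ in (4.5) vanish, then $y'-y\in L$ and there is nothing to estimate. Otherwise let $m$ be the first index with $c_m>0$. Then $2^ms'>1$, so $\psi(2^{m+1}s')=1$. If $c_k>0$ for some $k\ge m+2$, then $2^ks<2$ and hence $\psi(2^{m+1}s)=0$. In that case $c_{m+1}=b_{m+1}\ge\sum_{k\ge m+2}b_k$. Whether or not such a $k$ exists,

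$$\sum_kc_k\le c_m+2c_{m+1}\le3M\|y'-y\|.$$

For $y^*\in L^\perp$ we obtain

$$|\langle y^*,y'-y\rangle|\le3M\|y'-y\|\sup_{k\ge n}|\langle y^*,e_k\rangle|.$$

The supremum tends to zero as $n\to\infty$, which proves (N). $\square$
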